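\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage,enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=purple,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\signrank}{signrk}
\DeclareMathOperator{\rank}{rank}
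\DeclareMathOperator{\tr}{tr}

\title{Sign-Rank, Sketches, and Toeplitz Matrices: From $N^{1/2}$ to $N^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Almost every $N\times N$ sign matrix has sign-rank $\Omega(N)$, but the counting argument behind this fact uses $N^2$ random bits. With $O(N)$ random bits it gives only $\sqrt N$, which is also the limit of Forster's spectral method.

We give a lower-bound method that goes past both. We prove that a random $N\times N$ Toeplitz sign matrix has sign-rank at least $N^{2/3-o(1)}$. The same holds for random circulant matrices, for random XOR functions, and for random Cayley graphs of every finite group. We also prove that matrices with $t$-wise independent entries, for $t$ at least logarithmic in $N$, have sign-rank at least $\max\{N^{1/2}t^{1/6},(Nt)^{1/3}\}$ up to logarithmic factors. This interpolates between the bound of Forster and that of Alon, Frankl, and R\"odl. As a consequence, for every $0<\varepsilon\le1$, a matrix of sign-rank at least $N^{1/2+\varepsilon/6-o(1)}$ can be constructed deterministically in time $2^{O(N^\varepsilon)}$.

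The proofs rest on a structure theorem: every matrix of low sign-rank has a set of entries whose positions and signs can be recovered, without error, from far fewer bits than there are entries in the set.
\end{abstract}

\section{Introduction}

This paper is about proving large sign-rank for matrices that have a short description. Polynomial lower bounds on sign-rank have traditionally come from two sources: a spectral inequality, which applies to explicit matrices but stops at $\sqrt N$, and a counting argument, which reaches $\Omega(N)$ but needs a very rich family of matrices. We show that a low-dimensional representation can be compressed to a certificate that is much shorter than the representation itself. Counting these certificates gives new lower bounds for highly structured families.

\paragraph{Sign-rank.}
For $A\in\{\pm1\}^{N\times N}$, the \emph{sign-rank} $\signrank(A)$ is the least $r$ such that some real matrix $M$ of rank $r$ satisfies
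\[
A_{xy}M_{xy}>0\qquad\text{for all }x,y\in[N].
\]
If the rows of $A$ are viewed as concepts on the domain $[N]$, it is the least dimension in which these concepts can be realized as homogeneous halfspaces. Paturi and Simon~\cite{PS86} showed that $\log_2\signrank(A)$ equals the unbounded-error communication complexity of $A$, up to an additive constant. Since the 1980s, a basic goal has been to exhibit concrete matrices whose sign-rank is close to $N$.

\paragraph{Topological bounds.}
The most recent general method is the $\ZZ_2$-index of Frick, Hosseini, and Vasileuski~\cite{FHV26}. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT26} showed that the index is less than twice the list replicability number, and that it can stay bounded while the sign-rank grows polynomially. They conjectured that both parameters are $O(\log^2N)$ for every $N\times N$ matrix; see Zhang~\cite{Zha26} for subsequent bounds of this form. For polynomial lower bounds one therefore turns to the two older methods.

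\paragraph{The spectral bound.}
Forster~\cite{For02} proved that
\begin{equation}\label{eq:forster}
\signrank(A)\;\ge\;\frac{N}{\norm A},
\end{equation}
where $\norm A$ is the operator norm. Since $\norm A\ge\sqrt N$, this never exceeds $\sqrt N$. The same is true of its strengthening in terms of average margin~\cite{HHPTZ22}, because every sign matrix can be realized with margin $1/\sqrt N$.

\paragraph{The counting bound.}
Alon, Frankl, and R\"odl~\cite{AFR85} counted the sign patterns of low-rank matrices and deduced that almost every sign matrix has sign-rank $\Omega(N)$. However, all $2^{r^2}$ sign matrices of size $r\times r$ have sign-rank at most $r$. A comparison of cardinalities therefore needs a family with more than $2^{r^2}$ members. For a family with $2^{O(N)}$ members, such as the Toeplitz matrices $A_{xy}=f(x-y)$, it again stops at $O(\sqrt N)$.

\subsection{Our results}

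Throughout, $N$ is sufficiently large, logarithms are to base $2$, and $L\coloneqq\lceil\log N\rceil$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsubsection{Toeplitz matrices and Cayley graphs.}

Call a map $\Lambda\colon[N]\times[N]\to Z$ a \emph{Latin array} if every symbol $z\in Z$ appears at most twice in each row and at most twice in each column. Every Latin square is an example; we allow two appearances in order to include undirected graphs. A \emph{random signing} of $\Lambda$ is the matrix $A_{xy}=f(\Lambda(x,y))$, where $f\colon Z\to\{\pm1\}$ is uniformly random. Our main result is the following.

\begin{theorem}[Random signings have large sign-rank]\label{thm:main}
Let $A$ be a random signing of any $N\times N$ Latin array. With probability at least $1-1/N$,
\[
\signrank(A)\;=\;\Omega\!\left(\frac{N^{2/3}}{\log^{8/3}N}\right).
\]
\end{theorem}

The theorem makes no algebraic assumption on the array, so it covers several classical families at once.

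\begin{corollary}\label{cor:examples}
Each of the following matrices has sign-rank at least $N^{2/3-o(1)}$ with probability $1-O(1/N)$:
\begin{enumerate}[label=(\roman*)]
\item a uniformly random $N\times N$ Toeplitz, Hankel, or circulant sign matrix;
\item the signed adjacency matrix of a uniformly random Cayley graph, directed or undirected, of any group of order $N$;
\item the matrix $f(x\oplus y)$, for a uniformly random $f\colon\{0,1\}^n\to\{\pm1\}$ and $N=2^n$.
\end{enumerate}
In particular, almost every XOR function on $n$ bits has unbounded-error communication complexity at least $\frac23n-O(\log n)$.
\end{corollary}

\begin{proof}
Take $\Lambda(x,y)$ to be $x-y$, $x+y$, $(x-y)\bmod N$, $x^{-1}y$, the unordered pair $\{x^{-1}y,y^{-1}x\}$, or $x\oplus y$. Forbidding loops in a Cayley graph fixes the sign of one symbol, which at most doubles the failure probability.
\end{proof}

For all of these families, the best bounds that we know of in the literature are of order at most $\sqrt N$. Theorem~\ref{thm:main} is proved in Section~\ref{sec:latin}.

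\subsubsection{Limited independence.}

A random sign matrix is \emph{$t$-wise independent} if every set of $t$ entries is uniformly distributed on $\{\pm1\}^t$. Such a matrix contains a uniformly random $\lfloor\sqrt t\rfloor\times\lfloor\sqrt t\rfloor$ submatrix, so the counting bound gives sign-rank $\Omega(\sqrt t)$. This improves on~\eqref{eq:forster} only when $t>N$. We show that any polynomial amount of independence already gives a polynomial improvement.

\begin{theorem}[Independence raises the sign-rank]\label{thm:twise}
Let $2L\le t\le N^2$, and let $A$ be a $t$-wise independent $N\times N$ sign matrix. With probability at least $1-2/N$,
\[
\signrank(A)\;=\;\Omega\!\left(\frac{\max\bigl\{N^{1/2}\,t^{1/6},\ (Nt)^{1/3}\bigr\}}{\log^2N}\right).
\]
\end{theorem}

Up to logarithmic factors, this equals $\sqrt N$ at $t=2L$, equals $N^{2/3}$ at $t=N$, and equals $N$ at $t=N^2$. Theorem~\ref{thm:main} is not a special case, since the entries of a Toeplitz matrix are not even pairwise independent.

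The proof identifies a sufficient condition for large sign-rank that can be checked in time $2^{O(t)}$. This leads to a deterministic construction.

\begin{corollary}[Deterministic construction]\label{cor:deterministic}
For every fixed $0<\varepsilon\le1$, there is a deterministic algorithm that runs in time $2^{O(N^\varepsilon)}$ and outputs an $N\times N$ sign matrix of sign-rank $\Omega(N^{1/2+\varepsilon/6}/\log^3N)$.
\end{corollary}

For comparison, exhaustive search in time $2^{O(N)}$ can only examine the matrices of order $O(\sqrt N)$. Theorem~\ref{thm:twise} and Corollary~\ref{cor:deterministic} are proved in Section~\ref{sec:twise}.

\subsubsection{Low sign-rank implies compressibility.}

Both lower bounds are built on a statement about arbitrary sign matrices.

\begin{theorem}[Compression]\label{thm:compression}
Let $A$ be an $N\times N$ sign matrix of sign-rank $r$. There are an integer $d\ge1$, a threshold $\theta>0$, and strings $\alpha_x,\beta_y\in\{\pm1\}^d$ for the rows and columns, such that the following hold.
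\begin{enumerate}[label=(\roman*)]
\item Whenever $|\inp{\alpha_x}{\beta_y}|>\theta$, we have $A_{xy}=\sign\inp{\alpha_x}{\beta_y}$.
\item The number of entries with $|\inp{\alpha_x}{\beta_y}|>\theta$ is at least $\dfrac{N}{2^{14}L^2r}\cdot Nd$.
\item The length of the strings satisfies $d=O\bigl(L^3\,r^2\norm A^2/N^2\bigr)$.
\end{enumerate}
\end{theorem}

The strings occupy $2Nd$ bits and determine about $N/r$ times as many entries. The decoder is not told where these entries are: it finds them from the strings. If $\norm A=O(\sqrt N)$, then $d$ is at most about $r^2/N$, whereas the original representation has $r$ real coordinates for each row. The proof is in Section~\ref{sec:compression}.

\subsection{Technical overview of Theorems~\ref{thm:main} and~\ref{thm:twise}}

We ignore logarithmic factors in this overview. Suppose that $A$ has sign-rank $r$, and put $K\coloneqq N/r$.

\paragraph{Finding the peaks.}
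After rescaling a representation of $A$, we obtain unit vectors $u_x,v_y$ whose inner products never have the wrong sign and whose squared inner products sum to about $NK$. Hence, at some scale $\gamma$, an average row has $K/\gamma^2$ entries with $|\inp{u_x}{v_y}|\ge\gamma$. We call these entries \emph{peaks}. Recording the signs of $1/\gamma^2$ random projections of each vector suffices to detect every peak and its sign. So each stored bit accounts for about $K$ entries.

\paragraph{Discarding the surplus.}
To contradict randomness, a compression ratio of $2$ is enough. We therefore keep each row and column with probability about $1/K$. This divides the number of stored bits by $K$ and the number of peaks by $K^2$. If the signs of the surviving peaks are independent, then a union bound excludes this short certificate. For Theorem~\ref{thm:twise}, we can shorten it further by first counting $4$-cycles to find a rectangle in which the peaks are dense.

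\paragraph{Repeated symbols.}
In a Latin array, many peaks may share a single random sign. If a typical peak has a symbol that carries at most $K^2$ peaks, then sampling removes most repetitions and the argument above applies. If instead such a symbol carries $m>K^2$ peaks, we use the repetition to compress in a different way. All entries with a given symbol have the same sign, so their inner products can be added without cancellation. These sums are linear measurements of one positive semidefinite matrix, namely the Gram matrix of the vectors. The matrix multiplicative weights method gives them a short approximate description, with compression ratio $mK/N>K^3/N$. One of the two compressions thus succeeds unless $K\lesssim N^{1/3}$, that is, unless $r\gtrsim N^{2/3}$.

\subsection{Related work}

\paragraph{Lower bounds on sign-rank.}
Forster's method has been extended in several directions, notably by Razborov and Sherstov~\cite{RS10}. Hatami, Hatami, Pires, Tao, and Zhao~\cite{HHPTZ22} compare the classical methods and study their limitations. Alon, Moran, and Yehudayoff~\cite{AMY16} apply the counting method to large families of matrices of bounded VC dimension.

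\paragraph{Semi-explicit constructions.}
The closest precedent for Theorem~\ref{thm:main} comes from matrix rigidity. Goldreich and Tal~\cite{GT18} showed that random Toeplitz matrices beat the known explicit rigidity bounds in a range of parameters, and obtained a deterministic construction in time $2^{O(N)}$. We adopt their view that the amount of randomness is a useful measure of explicitness.

\paragraph{Origins of the tools.}
Normalizing a representation so that its inner products become large is the central idea of~\cite{For02}. We normalize by Sinkhorn scaling, which Barak, Dvir, Wigderson, and Yehudayoff~\cite{BDWY11} used to bound the rank of design matrices. Sketching by random hyperplanes is due to Goemans and Williamson~\cite{GW95} and Charikar~\cite{Cha02}. Ben-David, Eiron, and Simon~\cite{BES02} combined random projection with counting to rule out representations in which \emph{every} entry has a large margin; in our setting the large-margin entries form an unknown sparse set. Lemma~\ref{lem:net} is a standard consequence of matrix multiplicative weights~\cite{AK07}, and appears in similar forms in~\cite{LRS15,ACHKN18}.

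\subsection{Concluding remarks and open problems}

\paragraph{What is the sign-rank of a random Toeplitz matrix?}
We have no upper bound to match Theorem~\ref{thm:main}, and we expect the exponent $2/3$ to reflect only the proof. To improve it, one would have to handle symbols that carry between $K^2$ and $N/K$ peaks, where neither of our two compressions applies.

\begin{conjecture}
A random signing of any $N\times N$ Latin array has sign-rank $N^{1-o(1)}$ with probability $1-o(1)$.
\end{conjecture}

\paragraph{Explicit matrices.}
Our results fall short of the ultimate goal: the lower bounds for Toeplitz matrices are not nearly linear, and the algorithm of Corollary~\ref{cor:deterministic} does not run in polynomial time.

\begin{problem}
Construct $N\times N$ sign matrices of sign-rank $N^{1-o(1)}$ in time polynomial in $N$, or even in time $2^{O(N)}$.
\end{problem}

\section{Preliminaries}\label{sec:prelim}

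This section records the facts about matrices that we quote, and proves one covering lemma.

\subsection{Matrix norms and scaling}

For real matrices, $\inp EB\coloneqq\sum_{x,y}E_{xy}B_{xy}$. The Schatten norm $\norm B_{S_q}$ is the $\ell_q$-norm of the singular values of $B$, and $\norm B_F=\norm B_{S_2}$. We use H\"older's inequality $\inp EB\le\norm E_{S_4}\norm B_{S_{4/3}}$, and the following bounds for a matrix $B$ of rank at most $r$:
\begin{equation}\label{eq:schatten}
\norm B_{S_1}\le r^{1/2}\norm B_F
\qquad\text{and}\qquad
\norm B_{S_{4/3}}\le r^{1/4}\norm B_F.
\end{equation}
We also use the Golden--Thompson inequality $\tr e^{H+G}\le\tr(e^He^G)$ for real symmetric $H$ and $G$. See~\cite{Bha97} for all of these.

\begin{theorem}[Sinkhorn~\cite{Sin64}]\label{thm:sinkhorn}
A square matrix with strictly positive entries can be made doubly stochastic by multiplying its rows and columns by positive numbers.
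\end{theorem}

\begin{theorem}[{see \cite[Theorem~4.4.5]{Ver18}}]\label{thm:norm}
There is an absolute constant $C$ such that a uniformly random $R\in\{\pm1\}^{N\times N}$ satisfies $\Pr\bigl[\norm R>C(\sqrt N+u)\bigr]\le2e^{-u^2}$ for all $u>0$.
\end{theorem}

\subsection{Covering the measurements of a density matrix}

A \emph{density matrix} is a real symmetric positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:net}
Let $(H_z)_{z\in Z}$ be a finite family of real symmetric $n\times n$ matrices with $\norm{H_z}\le1$, and let $0<\eta\le1$. There is a set $\cN_\eta$ of at most $(2|Z|+1)^{4\ln(n)/\eta^2}$ functions $Z\to\RR$ with the following property. For every density matrix $\rho$, some $h\in\cN_\eta$ satisfies
\[
|h(z)-\tr(\rho H_z)|\le\eta\qquad\text{for all }z\in Z.
\]
\end{lemma}

\begin{proof}
Put $T\coloneqq\lfloor4\ln(n)/\eta^2\rfloor$ and $\sigma_H\coloneqq e^H/\tr e^H$. Let $\cN_\eta$ consist of the functions $z\mapsto\tr(\sigma_HH_z)$, where $H=\frac\eta2(G_1+\dots+G_T)$ and each $G_i$ belongs to $\{0\}\cup\{\pm H_z:z\in Z\}$.

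Fix $\rho$ and define
\[
\Phi(H)\coloneqq\ln\tr e^H-\tr(\rho H).
\]
Then $\Phi(0)=\ln n$. Also $\Phi\ge0$, because the largest eigenvalue of $H$ lies between $\tr(\rho H)$ and $\ln\tr e^H$.

Suppose that the function associated with $H$ does not approximate $\rho$ as required. Then some $G\in\{\pm H_z\}$ has $\tr(\rho G)-\tr(\sigma_HG)>\eta$. Since $e^{\eta G/2}\preceq(1+\eta^2/4)I+\eta G/2$, the Golden--Thompson inequality gives
\[
\Phi\Bigl(H+\frac\eta2G\Bigr)
\;\le\;\Phi(H)+\frac{\eta^2}4+\frac\eta2\bigl(\tr(\sigma_HG)-\tr(\rho G)\bigr)
\;<\;\Phi(H)-\frac{\eta^2}4.
\]
Starting from $H=0$, such a step can be taken at most $T$ times. When no step is possible, we have the required function.
\end{proof}

\section{Compressing a matrix of low sign-rank}\label{sec:compression}

Throughout this section, $A$ is an arbitrary $N\times N$ sign matrix, and
\[
r\coloneqq\signrank(A),\qquad K\coloneqq N/r\ge1.
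\]
A \emph{scale} is a number $\gamma\in\{2^{-1},2^{-2},\dots,2^{-L}\}$.

\subsection{A representation with many peaks}

We begin by spreading the mass of a representation evenly over its rows and columns.

\begin{lemma}[Balanced representation]\label{lem:balanced}
There are unit vectors $u_x,v_y$, for $x,y\in[N]$, such that the matrix $B_{xy}\coloneqq\inp{u_x}{v_y}$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $A_{xy}B_{xy}\ge0$ for all $x,y$, and $\rank(B)\le r$.
\item In each row and each column of $B$, the squares of the entries sum to at most $K/16$.
\item $\norm B_F^2\ge NK/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ have rank $r$ and satisfy $A_{xy}M_{xy}>0$ for all $x,y$. Positive scaling of rows and columns preserves both properties. By Theorem~\ref{thm:sinkhorn}, we may therefore assume that $(M_{xy}^2)$ is doubly stochastic.

By~\eqref{eq:schatten}, $\norm M_{S_1}\le\sqrt{rN}=N/\sqrt K$. The singular value decomposition gives vectors with $M_{xy}=\inp{u'_x}{v'_y}$ and
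\[
\sum_x\norm{u'_x}^2=\sum_y\norm{v'_y}^2=\norm M_{S_1}\le\frac N{\sqrt K}.
\]
At most $N/4$ of the $u'_x$, and at most $N/4$ of the $v'_y$, have squared length greater than $4/\sqrt K$. Replace these vectors by zero. Each row and column of $M$ has squared length one, so the squares of the remaining entries sum to at least $N/2$.

Now multiply every vector by $K^{1/4}/2$. All lengths become at most one, and all squared inner products are multiplied by $K/16$. Finally, bring every length up to exactly one, using one new coordinate for the row vectors and a different new coordinate for the column vectors. This changes no inner product between a row and a column.
\end{proof}

Fix these vectors and the matrix $B$.

\begin{lemma}[Peaks]\label{lem:peaks}
There is a scale $\gamma$ for which the set $P\coloneqq\{(x,y):|B_{xy}|\ge\gamma\}$ satisfies
\begin{equation}\label{eq:peaks}
|P|\;\ge\;\frac{NK}{2^8L\gamma^2}.
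\end{equation}
Moreover,
\begin{equation}\label{eq:gamma}
\gamma\;\ge\;\frac{K}{2^8L\norm A}.
\end{equation}
\end{lemma}

\begin{proof}
The entries with $|B_{xy}|<2^{-L}\le1/N$ contribute at most $1\le NK/64$ to $\norm B_F^2$. By Lemma~\ref{lem:balanced}(c), there is a scale $\gamma$ such that the entries with $\gamma\le|B_{xy}|\le2\gamma$ contribute at least $NK/(64L)$. Each of them contributes at most $4\gamma^2$, which proves~\eqref{eq:peaks}.

By Lemma~\ref{lem:balanced}(a) and the Cauchy--Schwarz inequality,
\[
\gamma|P|\;\le\;\sum_{x,y}A_{xy}\inp{u_x}{v_y}
\;\le\;\norm A\Bigl(\sum_x\norm{u_x}^2\Bigr)^{1/2}\Bigl(\sum_y\norm{v_y}^2\Bigr)^{1/2}
=N\norm A.
\]
Together with~\eqref{eq:peaks}, this gives~\eqref{eq:gamma}.
\end{proof}

We refer to the elements of $P$ as the \emph{peaks}.

\subsection{Sketching the peaks}

For each scale $\gamma$, define the integers
\[
d_\gamma\coloneqq64L/\gamma^2\qquad\text{and}\qquad b_\gamma\coloneqq65L/\gamma^2.
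\]

\begin{definition}[Sketch]\label{def:sketch}
A \emph{$\gamma$-sketch} consists of a set $X$ of rows, a set $Y$ of columns, and strings $\alpha_x,\beta_y\in\{\pm1\}^{d_\gamma}$ for $x\in X$ and $y\in Y$. Its \emph{size} is $|X|+|Y|$. It \emph{predicts} the entry $(x,y)\in X\times Y$ if
\[
|\inp{\alpha_x}{\beta_y}|>\gamma d_\gamma/4.
\]
It is \emph{correct} for $A$ if $A_{xy}=\sign\inp{\alpha_x}{\beta_y}$ at every predicted entry.
\end{definition}

The predicted entries and their predicted signs depend only on the sketch, and not on $A$. The number of $\gamma$-sketches of size $n$ is at most
\begin{equation}\label{eq:count}
\bigl(2N\cdot2^{d_\gamma}\bigr)^n\;\le\;2^{b_\gamma n}.
\end{equation}
Since $b_\gamma\ge260L$, we also have
\begin{equation}\label{eq:sum}
\sum_{\gamma}\sum_{n\ge1}2^{-b_\gamma n}\;\le\;2L\cdot2^{-260L}\;\le\;\frac1{2N},
\end{equation}
where the outer sum is over all scales.

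\begin{lemma}[A correct sketch]\label{lem:sketch}
Let $\gamma$ and $P$ be as in Lemma~\ref{lem:peaks}. For all $X,Y\subseteq[N]$, there is a $\gamma$-sketch on $X$ and $Y$ that is correct for $A$ and predicts every peak in $X\times Y$.
\end{lemma}

\begin{proof}
It is enough to treat $X=Y=[N]$, as we can then discard the unwanted strings. Write $d=d_\gamma$, draw independent standard Gaussian vectors $w_1,\dots,w_d$, and set
\[
\alpha_x(i)\coloneqq\sign\inp{w_i}{u_x},\qquad\beta_y(i)\coloneqq\sign\inp{w_i}{v_y}.
\]
A random hyperplane separates two unit vectors at angle $\varphi$ with probability $\varphi/\pi$. Hence
\[
\mu_{xy}\coloneqq\Ex\inp{\alpha_x}{\beta_y}=\frac{2d}\pi\arcsin B_{xy}.
\]
By Hoeffding's inequality, $\inp{\alpha_x}{\beta_y}$ differs from $\mu_{xy}$ by more than $\gamma d/4$ with probability at most $2e^{-\gamma^2d/32}=2e^{-2L}<N^{-2}$. Fix an outcome in which this happens for no pair $(x,y)$.

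At a predicted entry, $\mu_{xy}$ is then nonzero and has the sign of $\inp{\alpha_x}{\beta_y}$. The same is true of $B_{xy}$, and hence of $A_{xy}$. So the sketch is correct. At a peak, $|\mu_{xy}|\ge2\gamma d/\pi>\gamma d/2$, so the entry is predicted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
Apply Lemma~\ref{lem:sketch} with $X=Y=[N]$, and put $d=d_\gamma$ and $\theta=\gamma d/4$. Item~(i) is the correctness of the sketch. Substituting $\gamma^{-2}=d/(64L)$ in~\eqref{eq:peaks} gives~(ii), and~\eqref{eq:gamma} gives~(iii).
\end{proof}

\section{Random signings of Latin arrays}\label{sec:latin}

We now prove Theorem~\ref{thm:main}. Fix a Latin array $\Lambda\colon[N]\times[N]\to Z$. We may assume that every symbol is used, so that $|Z|\le N^2$. We first show that a random $f$ resists two kinds of compression. We then show that any such $f$ gives a matrix of large sign-rank.

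\subsection{Two properties of a random signing}

For $z\in Z$, let $\Pi_z$ be the $N\times N$ indicator matrix of the positions of $z$. Its row and column sums are at most $2$, so $\norm{\Pi_z}\le2$. Thus the symmetric $2N\times2N$ matrices
\[
H_z\coloneqq\frac12\begin{pmatrix}0&\Pi_z\\ \Pi_z^{\mathsf T}&0\end{pmatrix}
\]
have norm at most one.

Call $\eta$ \emph{admissible} if $\eta=m\gamma/(6N)$ for some scale $\gamma$ and some power of two $m$ with $1\le m\le2N$. There are at most $2L^2$ admissible values, and all lie in $(0,1]$. For each of them, fix the set $\cN_\eta$ given by Lemma~\ref{lem:net} for the matrices $H_z$. This set depends only on $\Lambda$ and $\eta$. Since $\ln(2N)\le L$ and $\log(2N^2+1)\le3L$,
\begin{equation}\label{eq:netsize}
\log|\cN_\eta|\;\le\;12L^2/\eta^2.
\end{equation}
We say that $h\in\cN_\eta$ \emph{predicts} the symbol $z$ if $|h(z)|>\eta$, and that $h$ is \emph{correct} for $f$ if $f(z)=\sign h(z)$ for every predicted symbol.

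\begin{lemma}\label{lem:typical}
With probability at least $1-1/N$, a uniformly random $f\colon Z\to\{\pm1\}$ and the matrix $A_{xy}=f(\Lambda(x,y))$ have both of the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} For every scale $\gamma$ and every $n\ge1$, the entries predicted by any correct $\gamma$-sketch of size $n$ contain fewer than $2b_\gamma n$ distinct symbols.
\item\label{P2} For every admissible $\eta$, any correct $h\in\cN_\eta$ predicts fewer than $24L^2/\eta^2$ symbols.
\end{enumerate}
\end{lemma}

\begin{proof}
A fixed sketch whose predicted entries contain at least $2b_\gamma n$ distinct symbols is correct with probability at most $2^{-2b_\gamma n}$. By~\eqref{eq:count} and~\eqref{eq:sum}, property~\ref{P1} fails with probability at most $1/(2N)$.

A fixed $h$ that predicts at least $24L^2/\eta^2$ symbols is correct with probability at most $2^{-24L^2/\eta^2}$. By~\eqref{eq:netsize}, property~\ref{P2} fails with probability at most $2L^2\cdot2^{-12L^2}\le1/(2N)$.
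\end{proof}

\subsection{Light and heavy symbols}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any $f$ satisfying~\ref{P1} and~\ref{P2}. Let $K$, $u_x$, $v_y$, $B$, $\gamma$, and $P$ be the objects of Section~\ref{sec:compression} for the matrix $A$. Our goal is to show that
\begin{equation}\label{eq:goal}
K^3=O(NL^8),
\end{equation}
since this gives $\signrank(A)=N/K=\Omega(N^{2/3}/L^{8/3})$. Set
\[
p\coloneqq2^{20}L^2/K.
\]
If $p>1/4$ then~\eqref{eq:goal} holds, so assume that $p\le1/4$.

Let $m_z$ be the number of peaks that carry the symbol $z$, and note that $m_z\le2N$. Call $z$ \emph{light} if $m_z\le p^{-2}$, and \emph{heavy} otherwise.

\begin{claim}\label{claim:light}
Fewer than half of the peaks carry light symbols.
\end{claim}

\begin{proof}
Suppose otherwise. Form random sets $X$ and $Y$ by including each row and each column independently with probability $p$. Let $n\coloneqq|X|+|Y|$, and let $W$ be the number of distinct symbols among the peaks in $X\times Y$.

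Consider a light symbol $z$. Each of its peaks lies in $X\times Y$ with probability $p^2$. Each shares a row or a column with at most two others. So at most $m_z$ unordered pairs of its peaks share a row or a column, and such a pair lies in $X\times Y$ with probability $p^3$. Any other pair does so with probability $p^4$. By the Bonferroni inequality, $z$ is counted by $W$ with probability at least
\[
m_zp^2-m_zp^3-\frac{m_z^2p^4}2
\;=\;m_zp^2\Bigl(1-p-\frac{m_zp^2}2\Bigr)
\;\ge\;\frac{m_zp^2}4.
\]
Summing over the light symbols and using~\eqref{eq:peaks},
\[
\Ex W\;\ge\;\frac{p^2|P|}8\;\ge\;\frac{p^2NK}{2^{11}L\gamma^2}\;=\;\frac{512\,pNL}{\gamma^2}.
\]
On the other hand,
\[
\Ex[2b_\gamma n]\;=\;4b_\gamma pN\;=\;\frac{260\,pNL}{\gamma^2}.
\]
Hence some choice of $X$ and $Y$ has $W>2b_\gamma n$, and in particular $n\ge1$. Lemma~\ref{lem:sketch} gives a correct $\gamma$-sketch of size $n$ that predicts all the peaks in $X\times Y$. This contradicts~\ref{P1}.
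\end{proof}

So at least half of the peaks carry heavy symbols. Group the heavy symbols according to the power of two $m$ with $m\le m_z<2m$. There are at most $2L$ groups, so some group $D\subseteq Z$ accounts for at least $|P|/(4L)$ peaks. Its value of $m$ satisfies
\begin{equation}\label{eq:heavy}
m\;>\;\frac1{2p^2}=\frac{K^2}{2^{41}L^4}
\qquad\text{and}\qquad
m|D|\;\ge\;\frac{|P|}{8L}\;\ge\;\frac{NK}{2^{11}L^2\gamma^2}.
\end{equation}

Let $\rho$ be the Gram matrix of $u_1,\dots,u_N,v_1,\dots,v_N$, divided by $2N$. These are unit vectors, so $\rho$ is a density matrix. Define
\[
g(z)\coloneqq\tr(\rho H_z)=\frac1{2N}\sum_{(x,y):\,\Lambda(x,y)=z}B_{xy},
\]
and let $\eta\coloneqq m\gamma/(6N)$, which is admissible. By Lemma~\ref{lem:balanced}(a), every term of this sum is zero or has sign $f(z)$. Therefore
\[
f(z)g(z)\ge0\quad\text{for all }z\in Z,
\qquad\text{and}\qquad
f(z)g(z)\ge\frac{m\gamma}{2N}=3\eta\quad\text{for all }z\in D.
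\]

Choose $h\in\cN_\eta$ with $|h(z)-g(z)|\le\eta$ for all $z$. If $|h(z)|>\eta$, then $g(z)$ is nonzero and has the sign of $h(z)$, so $f(z)=\sign h(z)$. Thus $h$ is correct. Moreover, $|h(z)|\ge2\eta$ on $D$, so $h$ predicts every symbol in $D$. By~\ref{P2} and~\eqref{eq:heavy},
\[
24L^2\;>\;|D|\eta^2
\;=\;m|D|\cdot\frac{m\gamma^2}{36N^2}
\;\ge\;\frac{mK}{36\cdot2^{11}L^2N}
\;>\;\frac{K^3}{36\cdot2^{52}L^6N}.
\]
This proves~\eqref{eq:goal}, and the theorem follows from Lemma~\ref{lem:typical}.
\end{proof}

\section{Limited independence and a deterministic construction}\label{sec:twise}

With limited independence, the union bound is available only for short sketches. This suggests the following definition.

\begin{definition}[Incompressibility]\label{def:incompressible}
A sign matrix $A$ is \emph{$t$-incompressible} if, for every scale $\gamma$ and every $n\ge1$ with $2b_\gamma n\le t$, each $\gamma$-sketch of size $n$ that is correct for $A$ predicts fewer than $2b_\gamma n$ entries.
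\end{definition}

\subsection{Incompressible matrices have large sign-rank}

\begin{proposition}\label{prop:criterion}
Let $C_0$ be an absolute constant and let $1\le t\le N^2$. If an $N\times N$ sign matrix $A$ is $t$-incompressible and $\norm A\le C_0\sqrt N$, then
\[
\signrank(A)\;=\;\Omega\!\left(\frac{\max\bigl\{N^{1/2}\,t^{1/6},\ (Nt)^{1/3}\bigr\}}{L^2}\right).
\]
\end{proposition}

\begin{proof}
Let $r$, $K$, $B$, $\gamma$, and $P$ be as in Section~\ref{sec:compression}, and write $b\coloneqq b_\gamma=65L/\gamma^2$. By~\eqref{eq:gamma},
\begin{equation}\label{eq:gamma2}
1/\gamma=O\bigl(L\sqrt N/K\bigr).
\end{equation}

\begin{claim}\label{claim:sample}
Suppose that an $a\times a$ submatrix contains $\delta a^2>0$ peaks. Then
\[
\delta a<4b\qquad\text{or}\qquad t<20b^2/\delta.
\]
\end{claim}

\begin{proof}
Assume that $\delta a\ge4b$, and put $k\coloneqq\lceil4b/\delta\rceil$. Then $k\le a$ and $k\le5b/\delta$. By averaging, some $k\times k$ submatrix contains at least $\delta k^2\ge4bk$ peaks. Lemma~\ref{lem:sketch} gives a correct $\gamma$-sketch of size $n=2k$ that predicts at least $2bn$ entries. Since $A$ is $t$-incompressible, we must have $t<2bn=4bk\le20b^2/\delta$.
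\end{proof}

We apply the claim to two different submatrices.

\medskip\noindent\textbf{The whole matrix.}
Take $a=N$. By~\eqref{eq:peaks}, $\delta\ge K/(2^8LN\gamma^2)$. The first alternative of Claim~\ref{claim:sample} gives $K=O(L^2)$, so $r=\Omega(N/L^2)$. The second, together with~\eqref{eq:gamma2}, gives
\[
t=O\!\left(\frac{L^3N}{K\gamma^2}\right)=O\!\left(\frac{L^5N^2}{K^3}\right)=O\!\left(\frac{L^5r^3}N\right).
\]
As $t\le N^2$, both alternatives imply $r=\Omega\bigl((Nt)^{1/3}/L^2\bigr)$. When $t\ge N$, this is the larger of the two required bounds. From now on, assume that $t\le N$.

\medskip\noindent\textbf{A dense submatrix.}
Put $s\coloneqq K/(16\gamma^2)$. By Lemma~\ref{lem:balanced}(b), every row and every column contains at most $s$ peaks, and $\norm B_F^2\le Ns\gamma^2$. By~\eqref{eq:peaks}, $|P|\ge Ns/(16L)$.

Let $E$ be the matrix that equals $A$ on $P$ and is zero elsewhere. By H\"older's inequality and~\eqref{eq:schatten},
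\[
\gamma|P|\;\le\;\inp EB\;\le\;\norm E_{S_4}\cdot r^{1/4}\gamma\sqrt{Ns}.
\]
Let $Q$ be the number of quadruples $(x,y,x',y')$ for which $(x,y)$, $(x,y')$, $(x',y)$, and $(x',y')$ are all peaks, where $x=x'$ and $y=y'$ are allowed. Then
\[
Q\;\ge\;\tr\bigl((EE^{\mathsf T})^2\bigr)\;=\;\norm E_{S_4}^4\;\ge\;\frac{|P|^4}{rN^2s^2}.
\]
Hence some peak $(x,y)$ extends to at least
\[
\frac{|P|^3}{rN^2s^2}\;\ge\;\frac{Ks}{(16L)^3}
\]
such quadruples. The corresponding pairs $(x',y')$ are distinct peaks in the rectangle
\[
\{x':(x',y)\in P\}\times\{y':(x,y')\in P\}.
\]
Both sides of this rectangle have size at most $a\coloneqq\min\{\lfloor s\rfloor,N\}$. Enlarge it to an $a\times a$ submatrix, and let $\delta$ be the density of peaks there. Since $a\le s$,
\[
\delta a\ge\frac K{(16L)^3}\qquad\text{and}\qquad\delta\ge\frac K{(16L)^3s}=\frac{16\gamma^2}{(16L)^3}.
\]

Now apply Claim~\ref{claim:sample} and~\eqref{eq:gamma2}. The first alternative gives
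\[
K=O(L^4/\gamma^2)=O(L^6N/K^2),\qquad\text{so}\qquad r=\Omega(N^{2/3}/L^2).
\]
The second gives
\[
t=O(L^5/\gamma^6)=O(L^{11}N^3/K^6),\qquad\text{so}\qquad r=\Omega\bigl(N^{1/2}t^{1/6}/L^{11/6}\bigr).
\]
As $t\le N$, both imply $r=\Omega(N^{1/2}t^{1/6}/L^2)$.
\end{proof}

\subsection{Finding an incompressible matrix}

It remains to verify the two hypotheses of Proposition~\ref{prop:criterion}.

\begin{lemma}\label{lem:twise}
There is an absolute integer constant $C_0$ such that the following holds for $2L\le t\le N^2$. With probability at least $1-2/N$, a $t$-wise independent $N\times N$ sign matrix $A$ is $t$-incompressible and satisfies $\norm A\le C_0\sqrt N$.
\end{lemma}

\begin{proof}
Suppose that $2b_\gamma n\le t$, and fix a $\gamma$-sketch of size $n$ that predicts at least $2b_\gamma n$ entries. Any $2b_\gamma n$ of these entries are independent and uniform, so the sketch is correct with probability at most $2^{-2b_\gamma n}$. By~\eqref{eq:count} and~\eqref{eq:sum}, incompressibility fails with probability at most $1/(2N)$.

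Next, $\tr\bigl((AA^{\mathsf T})^L\bigr)$ is a polynomial of degree $2L\le t$ in the entries of $A$. Its expectation is therefore the same as for a uniformly random sign matrix $R$. Integrating the tail bound of Theorem~\ref{thm:norm}, and using $L\le N$, we obtain an absolute constant $C_1$ with
\[
\Ex\norm A^{2L}\;\le\;\Ex\tr\bigl((RR^{\mathsf T})^L\bigr)\;\le\;N\,\Ex\norm R^{2L}\;\le\;N\bigl(C_1\sqrt N\bigr)^{2L}.
\]
By Markov's inequality, $\Pr\bigl[\norm A>2C_1\sqrt N\bigr]\le N4^{-L}\le1/N$. Take $C_0\coloneqq\lceil2C_1\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twise}]
Combine Lemma~\ref{lem:twise} with Proposition~\ref{prop:criterion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deterministic}]
Put $t\coloneqq\lceil N^\varepsilon/L\rceil$, which is at least $2L$ for large $N$. Assign distinct elements $\xi_{xy}$ of the field $\FF_{2^{2L}}$ to the $N^2$ positions. For a polynomial $q$ of degree less than $t$ over this field, define
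\[
A^{(q)}_{xy}\coloneqq(-1)^{\operatorname{Tr}(q(\xi_{xy}))},
\]
where $\operatorname{Tr}$ is the field trace to $\FF_2$. When $q$ is uniformly random, $A^{(q)}$ is $t$-wise independent.

The algorithm runs through all $2^{2Lt}$ polynomials, and outputs the first matrix $A^{(q)}$ that is $t$-incompressible and has norm at most $C_0\sqrt N$. Such a matrix exists by Lemma~\ref{lem:twise}. By~\eqref{eq:count}, testing incompressibility involves at most $2L\cdot2^{t/2}$ sketches. The norm condition for a matrix $A$ says that the integer matrix $C_0^2NI-AA^{\mathsf T}$ is positive semidefinite, which can be tested in polynomial time. The total running time is $2^{O(Lt)}=2^{O(N^\varepsilon)}$. By Proposition~\ref{prop:criterion}, the output has sign-rank
\[
\Omega\bigl(N^{1/2}t^{1/6}/L^2\bigr)=\Omega\bigl(N^{1/2+\varepsilon/6}/\log^3N\bigr).\qedhere
\]
\end{proof}

\end{document}
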